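# When Is Visibility-Aware Contagion Simple? A Dichotomy for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-variant malware model of Eshghi, Sarkar and Venkatesh, an attacker in a homogeneous population should spread the replicating variant up to one threshold time and the silent variant afterwards. We determine when this structure survives on mean-field networks with arbitrary contact rates and class-dependent controls. The answer is governed by an explicit constant $\Lambda$. Without halting, $\Lambda=1+aT$, where $a$ is the rate at which the attacker reaches a node and $T$ is the horizon. Suppose that marginal damage is at least $\Lambda$ times marginal visibility in every class. Under concavity and monotonicity assumptions like those of the homogeneous model, the optimal policy is then essentially unique, has one threshold per class, and is found by a globally convergent iteration. For linear utilities we classify all finite sets of node profiles. If the condition fails for some profile, and some profile has more damage than visibility, there is a five-class network on which every optimal policy switches infinitely often. Moreover, the optimal utility is then NP-hard to approximate within a fixed additive constant. With concave damage, infinite switching already occurs in a targeted attack on two regions.

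## I. Introduction

Malware that replicates produces traffic, and traffic can reveal it. Eshghi, Sarkar and Venkatesh [1] modeled this conflict with two variants, one that replicates visibly and one that stays silent. They proved that an optimal attacker changes from the first to the second at a single instant. A defender can therefore evaluate the worst attack by searching over one number.

That theorem assumes homogeneous mixing. The attacks that motivate it, such as Stuxnet, travel through some parts of a network in order to reach others. The closing section of [1] accordingly asks about structured populations, and in particular about infecting one region while keeping the total number of visible nodes small. Threshold results for patching and message forwarding do carry over to structured populations [2], [3], so one might expect the same here. We show that the answer depends on a sharp condition on the nodes.

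### A. Problem Description

Nodes are divided into classes. Each node is *susceptible*, a *zombie* (infected, replicating and visible), or *passive* (infected, silent and immune to zombies). A fixed set of *germinators* belongs to the attacker. On meeting a susceptible, a germinator can make it a zombie, make it passive, or ignore it. It may also be able to *halt* a zombie, which makes the zombie passive. These choices may depend on time and on the class of the node that is met. Zombies create further zombies at arbitrary class-to-class rates.

We ask which properties of the nodes guarantee a simple optimal attack on every network, and what happens when those properties are absent.

### B. Results

Call a class *self-financing* if its marginal damage is at least $\Lambda$ times its marginal visibility, with $\Lambda$ given in (2).

1. If all classes are self-financing and the utility satisfies the assumptions of §III-C, the optimal policy is essentially unique and has one threshold per class (Theorem 1). A damped forward–backward sweep converges to the global optimum (Theorem 4).
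2. For linear utilities this condition is exact, apart from a degenerate case in which zombies are never useful. Every other finite set of node profiles admits networks with infinitely many optimal switches, and gives an NP-hard approximation problem (Theorem 2).
3. In the targeted attack proposed in [1], two regions suffice for infinitely many switches (Theorem 3).

These results concern the mean-field model. For linear self-financing utilities without halting, we also show that the mean-field optimum bounds every open-loop attack in the exact stochastic process on any finite graph (Corollary 1).

## II. Literature Review

Class-by-class thresholds are known for patching [2], for forwarding in delay-tolerant networks [3], and, within each supply period, for vaccination in metapopulations [4]. A recent single-switch criterion covers one population with state-dependent rates [5]. These papers derive structure from necessary conditions. We borrow from [2], [4] the idea of proving that a costate combination is positive and hence that a switching function is well behaved. In the present model that positivity can fail, because an extra infection can hurt the attacker.

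Our global optimality argument is an exact form of Arrow's sufficiency condition [7] in the variable $-\log S$, which has been used to analyze SI dynamics on networks [6]. The iteration is the Frank–Wolfe method [8], and its analysis uses gradient domination in the manner of [9].

Infinite switching at a second-order singular arc is Fuller's phenomenon [10], which also occurs in models of cancer therapy [11]. We prove that every global optimum of our examples exhibits it, using a De Giorgi-type iteration. Hardness is familiar for discrete seed selection under a budget [12]. The problem here has continuous controls and no budget. Corollary 1 combines our optimality identity with standard correlation and coupling arguments, as in [13], [14].

We know of no earlier structural or complexity classification for the model of [1] on networks.

## III. System Model and Objective Formulation

### A. The network model

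There are $n$ classes. Let $S_i,Z_i,P_i$ be the fractions of class $i$ that are susceptible, zombie and passive. They sum to one, and $S_i(0)>0$. Write $I_i=Z_i+P_i$. On $[0,T]$,

$$
\begin{aligned}
\dot S_i&=-\big(a_i(u_i+v_i)+\eta_i\big)S_i,\\
\dot Z_i&=(a_iu_i+\eta_i)S_i-\kappa_ih_iZ_i,\\
\dot P_i&=a_iv_iS_i+\kappa_ih_iZ_i,
\end{aligned}
\qquad \eta_i=\sum_jB_{ij}Z_j. \tag{1}
$$

Here $a_i>0$ is the germinator contact rate, $\kappa_i\in[0,a_i]$ is the halting rate, and $B_{ij}\ge0$. Let $\beta$ be an upper bound on the row sums of $B$. We call $\eta_i$ the *force* on class $i$ and $y_i(t)=\int_0^t\eta_i$ its *exposure*.

A *policy* consists of measurable functions $u_i,v_i,h_i:[0,T]\to[0,1]$ with $u_i+v_i\le1$. They control zombie creation, passive creation and halting. For $n=1$ we recover, after normalization, the models of [1] without and with halting.

Define

$$\Lambda_i(s)=1+(a_i-\kappa_i)\int_0^se^{-\kappa_ir}\,dr,\qquad \Lambda_i=\Lambda_i(T). \tag{2}$$

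Thus $\Lambda_i=1+a_iT$ without halting, and $\Lambda_i=1$ when $\kappa_i=a_i$.

Throughout, $x^\pm=\max(\pm x,0)$. Additive constants denoted by $C$ do not depend on the policy or the exposure.

### B. Key observations

The system has a unique nonnegative solution, and $S_i(t)\ge S_i(0)e^{-(a_i+\beta)t}$. If $Z_i(0)>0$, or if $\eta_i>0$ on $(0,T]$, then $Z_i>0$ on $(0,T]$. The next two lemmas concern one class subject to an arbitrary bounded force $\eta\ge0$.

**Lemma 1.** *Let $b,\gamma$ be bounded functions and let $\bar v$ take values in $[0,1]$. Define $d$ and $w$ by*

$$-\dot d=\gamma-\kappa\bar vd,\quad d(T)=0,\qquad w=b+\gamma+(a-\kappa)\bar vd.$$

*Then, for all controls and forces,*

$$\int_0^T(bI+\gamma Z)=C-\int_0^TwS+\int_0^Td\,\big[aS(\bar v-v)+\kappa Z(\bar v-h)\big].$$

*Proof.* Integrating the derivative of $dP$ gives

$$\int\gamma P=d(0)P(0)+\int d\,\big[\kappa\bar v(1-S-Z)+avS+\kappa hZ\big].$$

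Substitute this into $\int(bI+\gamma Z)=\int(b+\gamma)(1-S)-\int\gamma P$. ∎

The *passive policy* is $u=0$, $v=h=1$.

**Lemma 2.** *For a given force, the passive policy maximizes $I(t)$ and minimizes $Z(t)$ for all $t$. Under it, $S(t)=S(0)e^{-at-y(t)}$ and*

$$\int_0^tZ=C_t-\int_0^t\Lambda(t-s)S(s)\,ds. \tag{3}$$

*If $\eta>0$ on $(0,T]$, any policy with the same trajectory $Z$ has $u=0$, $v=1$ and $\kappa h=\kappa$ almost everywhere.*

*Proof.* Let $S^0,Z^0$ be the passive trajectory. Then $S\ge S^0$, and

$$\tfrac{d}{dt}(Z-Z^0)=-\kappa(Z-Z^0)+auS+\eta(S-S^0)+\kappa(1-h)Z.$$

The last three terms are nonnegative. This gives $Z\ge Z^0$ and the case of equality. Equation (3) is Lemma 1 with horizon $t$, $b=0$ and $\gamma=\bar v=1$. ∎

### C. Utility Function

The attacker's utility is

$$J=\int_0^T\big(f(I)-g(Z)\big)\,dt.$$

We assume that $f$ and $g$ are $C^2$ on a closed box $\mathcal B$ containing all attainable values of $I$ and $Z$. The damage $f$ is concave and nondecreasing. The visibility $g$ is convex, with $\partial_ig>0$ and $\partial_i\partial_jg\ge0$. As in [1], $g$ is linear if halting is available in any class.

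Class $i$ is **self-financing** if

$$\partial_if(I)\ge\Lambda_i\,\partial_ig(Z)\qquad\text{for all }I,Z\in\mathcal B. \tag{4}$$

The factor $\Lambda_i$ accounts for an opportunity cost. A node captured by a zombie might later have been captured silently by a germinator.

A *linear utility* has the form

$$J=\sum_im_i\int_0^T(b_iI_i-c_iZ_i)\,dt,\qquad m_i>0,\quad b_i\ge0,\quad c_i>0.$$

The *profile* of class $i$ is $(b_i,c_i,a_i,\kappa_i)$, and its *payoff* is its term in this sum. Condition (4) becomes $b_i\ge\Lambda_ic_i$.

Given a set $\mathcal P$ of profiles, a *$\mathcal P$-network* has linear utility, all profiles in $\mathcal P$, $\sum m_i=1$ and $S_i(0)\ge1/2$. Its rates $B_{ij}$ and weights $m_i$ are otherwise arbitrary.

### D. Problem statement

The attacker maximizes $J$ over all policies. The dynamics are affine in the controls, which range over a compact convex set. Filippov's theorem [15] therefore shows that the maximum $J^*$ is attained.

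A *threshold policy* has $(u_i,v_i,h_i)=(1,0,0)$ before a time $t_i$ and $(0,1,1)$ after it.

A policy *chatters* if there are a class $i$ and a time $t_*\in(0,T)$ with the following property. Every left neighborhood of $t_*$ contains an interval on which $u_i=1$ a.e. and another on which $u_i=0$ a.e.

## IV. Structural Results

### A. Results for self-financing networks (proved in §IV-D)

**Theorem 1.** *If every class is self-financing, then for every $B$ and every initial state there is an optimal threshold policy, with all $t_i\in[0,T)$. Every optimal policy agrees with it almost everywhere, except that $h_i$ is arbitrary where $\kappa_iZ_i=0$.*

No connectivity or smallness assumption is placed on $B$. For $n=1$, the threshold results of [1] do not need (4). The next theorem shows that (4) cannot be dropped on networks.

### B. The classification (proved in Appendices A, B and D)

**Theorem 2.** *Fix $T$ and a finite nonempty set $\mathcal P$ of profiles.*

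*(a) Suppose that all profiles satisfy $b\ge\Lambda c$, or that all satisfy $b\le c$. Then every $\mathcal P$-network has an optimal threshold policy. For fixed $\beta$, the value $J^*$ can be computed within $\epsilon$ in $O(N/\epsilon^2)$ arithmetic operations, where $N$ counts the classes and the nonzero rates.*

*(b) In every other case, both of the following hold.*

- *There is a $\mathcal P$-network with five classes on which every optimal policy chatters.*
- *There are constants $\beta$ and $\epsilon_0>0$ such that approximating $J^*$ within $\epsilon_0$ is NP-hard on $\mathcal P$-networks with row sums at most $\beta$.*

If all nodes share one profile, case (b) occurs exactly when

$$1<b/c<\Lambda.$$

Heterogeneity in class sizes, initial states and (directed) contact rates is thus enough to destroy the threshold structure. A targeted attack falls under (b) whenever $\mathcal P$ contains a worthless profile and one with $b>c$.

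Piecewise constant policies approximate $J^*$ arbitrarily well. Hence, when every optimal policy chatters, the problem over piecewise continuous controls posed in [1] has no solution.

### C. Results for a targeted attack (proved in Appendix C)

**Theorem 3.** *Take two classes without halting, with $T=a_1=a_2=1$, $B_{21}=10$ and all other rates zero. Let their initial states $(S,Z,P)$ be $(\frac{19}{20},\frac1{20},0)$ and $(e^{-\delta},0,1-e^{-\delta})$, and let*

$$f=\tfrac32\big(1-(1-I_2)^{4/3}\big),\qquad g=mZ_1+Z_2.$$

*For all sufficiently small $m,\delta>0$, every optimal policy chatters.*

Here only region 2 has value, and $g$ counts all zombies in two regions whose sizes have ratio $m:1$. By [1], one region cannot produce this behavior.

### D. Proof of Theorem 1

#### 1) Outline

We first expand $J$ exactly around a reference policy. We then show that (4) fixes the sign of the remainder and makes each switching function change sign at most once. Finally, we show that a first-order optimum is global.

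#### 2) An exact expansion

For $\bar v:[0,T]\to[0,1]^n$, "the policy $\bar v$" means $(u,v,h)=(1-\bar v,\bar v,\bar v)$. Bars denote its trajectory and utility. Set $\bar b_i=\partial_if(\bar I)$ and $\bar c_i=\partial_ig(\bar Z)$. Solve the linear system

$$
\begin{aligned}
-\dot d_i&=\theta_i-\bar c_i-\kappa_i\bar v_id_i,& \theta_i&=\textstyle\sum_jB_{ji}\phi_j,\\
-\dot\phi_i&=\bar S_iw_i,& w_i&=\bar b_i-\bar c_i+\theta_i+(a_i-\kappa_i)\bar v_id_i,
\end{aligned} \tag{5}
$$

with $d(T)=\phi(T)=0$.

**Lemma 3.** *Consider any policy, and allow the forces in (1) to be $\eta_i+\xi_i\ge0$ with $\xi_i$ bounded. Put $x_i=\log(\bar S_i/S_i)$ and $\ell(x)=e^{-x}-1+x\ge0$. Then*

$$
\begin{aligned}
J-\bar J=\sum_i\int_0^T\Big\{&d_i\big[a_iS_i(\bar v_i-v_i)+\kappa_iZ_i(\bar v_i-h_i)\big]-a_i\phi_i(1-u_i-v_i)\\
&+\phi_i\xi_i-w_i\bar S_i\,\ell(x_i)\Big\}\,dt-\int_0^TR\,dt,
\end{aligned} \tag{6}
$$

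*where $R\ge0$ is the remainder in the linearization of $g-f$ at $(\bar I,\bar Z)$.*

*Proof.* By the definition of $R$,

$$J-\bar J=\sum_i\int\big[\bar b_i(I_i-\bar I_i)-\bar c_i(Z_i-\bar Z_i)\big]-\int R.$$

Apply Lemma 1 to both trajectories with $\gamma=\theta_i-\bar c_i$. The $i$th integral becomes the $d_i$ term of (6) plus

$$-\int w_i(S_i-\bar S_i)-\int\theta_i(Z_i-\bar Z_i).$$

We have $S_i-\bar S_i=\bar S_i(\ell(x_i)-x_i)$, and integration by parts gives $\int w_i\bar S_ix_i=\int\phi_i\dot x_i$. Moreover,

$$\dot x_i=\eta_i-\bar\eta_i+\xi_i-a_i(1-u_i-v_i).$$

The identity $\sum_i\phi_i(\eta_i-\bar\eta_i)=\sum_i\theta_i(Z_i-\bar Z_i)$ cancels the remaining terms. ∎

#### 3) Signs of the costates

Call $\bar v$ *monotone* if each component is nondecreasing.

**Lemma 4.** *If (4) holds for every class and $\bar v$ is monotone, then $w_i\ge\theta_i\ge0$ and $\phi_i\ge0$. There is $t_i\in[0,T)$ such that $d_i>0$ on $[0,t_i)$ and $d_i<0$ on $(t_i,T)$.*

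*Proof.* Let $c_i^*=\max_t\bar c_i(t)$. Insert any bounded $\theta\ge0$ into the equation for $d$. Monotonicity of $\bar v_i$ gives

$$\bar v_i(t)d_i(t)\ge-c_i^*\,\bar v_i(t)\int_0^{T-t}e^{-\kappa_i\bar v_i(t)s}ds\ge-c_i^*\int_0^Te^{-\kappa_is}ds.$$

Therefore $w_i\ge\theta_i+\bar b_i-\Lambda_ic_i^*\ge\theta_i$. So the affine Volterra map $\theta\mapsto B^{\mathsf T}\phi$ defined by (5) preserves nonnegativity. Its iterates from zero converge to the solution, which proves the first assertion.

It follows that $\phi$ and $\theta$ are nonincreasing. Also, $\bar c_i$ is nondecreasing: either $g$ is linear, or there is no halting and $\bar Z$ is nondecreasing. Thus $\theta_i-\bar c_i$ is nonincreasing, and it is negative at $T$.

The sign of $d_i(t)$ is that of

$$\int_t^Te^{-\kappa_i\int_0^s\bar v_i}\,(\theta_i-\bar c_i)(s)\,ds.$$

This is negative for $t<T$ near $T$. If it is nonnegative at some $t_0<T$, then $\theta_i-\bar c_i$ is positive somewhere after $t_0$, and hence on all of $[0,t_0]$. The integral is then positive for every $t<t_0$. ∎

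#### 4) Global optimality and uniqueness

For monotone $\bar v$, let $\hat v_i=\mathbf 1\{t>t_i\}$ with $t_i$ from Lemma 4, and define

$$\Gamma=\sum_i\int_0^T(a_i\bar S_i+\kappa_i\bar Z_i)\,d_i\,(\bar v_i-\hat v_i)\,dt.$$

Each integrand is nonnegative. Put $M=\max_ie^{(a_i+\beta)T}/S_i(0)$. Under every policy, $a_iS_i+\kappa_iZ_i\le a_i\le Ma_i\bar S_i$. Hence (6) and Lemma 4 give

$$J^*-J(\bar v)\le M\Gamma. \tag{7}$$

For $\sigma\in[0,1]$, the policy $\bar v+\sigma(\hat v-\bar v)$ is monotone, and its trajectory differs from that of $\bar v$ by $O(\sigma)$. So (6) also gives

$$J\big(\bar v+\sigma(\hat v-\bar v)\big)\ge J(\bar v)+\sigma\Gamma-L_0\sigma^2, \tag{8}$$

with $L_0$ independent of $\bar v$.

Monotone policies form a compact subset of $L^1$, so one of them maximizes $J$ within that set. By (8), it has $\Gamma=0$. It therefore equals the threshold policy $\hat v$ a.e., and by (7) it is globally optimal.

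Take this policy as the reference in (6), with $\xi=0$. All terms are nonpositive, so they all vanish at any other optimum. The $d_i$ term forces $v_i=\bar v_i$, and also $h_i=\bar v_i$ where $\kappa_iZ_i>0$. In particular, $u_i=0$ after $t_i$.

If $t<t_i$, then $d_i(t)>0$. This requires $\theta_i>0$, and hence $w_i>0$, on a subinterval of $(t,T)$. Thus $\phi_i(t)>0$, and the second term of (6) forces $u_i=1$ before $t_i$. ∎

## V. Computation and Finite Networks

### A. Convergence of the damped sweep

Start from any monotone $v^0$. At step $k$, integrate (1) forward under $v^k$, integrate (5) backward, form $\hat v$, and set

$$v^{k+1}=v^k+\sigma_k(\hat v-v^k),\qquad\sigma_k=\frac{2M}{k+2M}.$$

**Theorem 4.** *If every class is self-financing, then $J^*-J(v^k)=O(1/k)$. For $\mathcal P$-networks, the constant depends only on $T$, $\mathcal P$ and $\beta$.*

*Proof.* Let $\delta_k=J^*-J(v^k)$. Equations (7) and (8) give

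$$\delta_{k+1}\le(1-\sigma_k/M)\delta_k+L_0\sigma_k^2.$$

By induction, $\delta_k\le\max(4L_0M^2,2M\delta_0)/(k+2M)$.

For $\mathcal P$-networks, use the maximum norm for states and the $\ell^1$ norm for costates. We have $\|B\|_\infty=\|B^{\mathsf T}\|_1\le\beta$ and $\sum m_i=1$. Gronwall's inequality then bounds $L_0$ and $\delta_0$ independently of $n$, and $M$ is bounded because $S_i(0)\ge1/2$. ∎

### B. The exact stochastic process

Let each class be a single node, with $B_{ii}=0$, no halting and independent initial states. A susceptible node $i$ becomes passive at rate $a_iv_i(t)$. It becomes a zombie at rate $a_iu_i(t)+\sum_jB_{ij}\mathbf 1\{j\text{ is a zombie}\}$.

**Corollary 1.** *For a linear self-financing utility with $\sum m_i=1$, no open-loop policy has expected utility above the mean-field value $J^*$. The policy of Theorem 1 has expected utility at least*

$$J^*-O\Big(\max_i\big(\textstyle\sum_jB_{ij}^2\big)^{1/2}\Big).$$

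*The constant depends only on $T$, $\beta$ and $\max_i(b_i+c_i)$.*

*Proof.* The marginal probabilities solve (1) with forces $\eta_i+\xi_i$, where

$$\xi_i=\sum_jB_{ij}\big[\Pr(j\text{ zombie}\mid i\text{ susceptible})-\Pr(j\text{ zombie})\big].$$

Construct the process from independent Poisson clocks. Being a zombie is increasing in the clocks that create zombies, decreasing in those that create passives, and increasing in the initial states ordered by $P<S<Z$. Deleting a node cannot create additional zombies.

Given that $i$ is susceptible at time $t$, the other nodes follow the process with $i$ deleted, reweighted by

$$\exp\Big(-\int_0^t\textstyle\sum_kB_{ik}\mathbf 1\{k\text{ zombie}\}\Big).$$

This weight is decreasing in the same order. Harris's inequality, which says that increasing functions of independent variables and Poisson processes are nonnegatively correlated [16], gives $\xi_i\le0$. Since $\phi_i\ge0$, the first claim follows from (6) at the optimal policy.

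For the second claim, couple the process with independent nodes driven by the deterministic forces $\bar\eta_i$. The probability $\rho_i$ that node $i$ has decoupled satisfies $\dot\rho_i\le\sum_jB_{ij}\rho_j+(\sum_jB_{ij}^2)^{1/2}$. Apply Gronwall's inequality. ∎

## VI. Future Directions

Theorem 2(b) is a worst-case statement. Its constructions use directed rates and unequal class sizes, and it would be useful to know which restricted topologies retain thresholds outside (4). Adaptive defenses on networks are not treated here. For the stochastic process on sparse graphs, Corollary 1 gives an upper bound but does not identify the optimal policy.

## Appendix A: Proof of Theorem 2(a)

**All profiles satisfy $b\ge\Lambda c$.** Theorem 1 gives the structure. To compute the value, run the sweep with Euler steps of length $\Delta$ and policies that are constant on the grid intervals. In each class, choose the grid threshold that maximizes its computed contribution to $\Gamma$.

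In the norms used for Theorem 4, all discretization errors are $O(\Delta)$, so this choice attains $\Gamma-O(\Delta)$. The recursion for $\delta_k$ gains a term $O(\sigma_k\Delta)$ and yields $\delta_k=O(1/k+\Delta)$. Each sweep costs $O(N/\Delta)$ operations. Take $\Delta$ and $1/k$ proportional to $\epsilon$.

**All profiles satisfy $b\le c$.** By Lemma 2, the best payoff per unit weight of a class with exposure $y$ is

$$C+\int_0^T\big(c\Lambda(T-t)-b\big)S(0)e^{-at-y(t)}\,dt. \tag{9}$$

This is nonincreasing in $y$.

Let $\mathcal T(y)$ be the vector of exposures generated when every class receives its component of $y$ and follows the passive policy. By (3), $\mathcal T$ is an order-preserving Lipschitz Volterra map on nonnegative functions. By Lemma 2, the exposures of any policy satisfy $y\ge\mathcal T(y)$. Iterating gives $y\ge y^0$, where $y^0$ is the exposure vector of the all-passive policy.

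That policy, which has all $t_i=0$, is therefore optimal. One forward integration evaluates it. ∎

## Appendix B: Proof of Hardness in Theorem 2(b)

In case (b), $\mathcal P$ contains a profile $(b,c,a,\kappa)$ with $b>c$. It also contains a profile, possibly the same one, that violates (4). We build two components, one that penalizes exposure and one that rewards it. Only the first uses the violating profile. Weights are normalized at the end.

### A. Traps

A *trap* is one initially susceptible class with the violating profile. It infects no class. The coefficient in (9) is positive at $t=0$. After scaling its weight, a trap of *size* $\mu$ has optimal payoff

$$C+\mu\int_0^T\omega_-(t)e^{-y(t)}dt, \tag{10}$$

where $\omega_-$ is a fixed smooth function with $\omega_-(0)=1$.

### B. Prizes

**Lemma 5.** *Consider one initially susceptible class with $b>c$, self-infection rate $r$ and reference policy $\bar v=1$. For some $r\ge0$, the solution of (5) satisfies $w>0$ on $[0,T]$ and $d<0$ on $[0,T)$.*

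*Proof.* Here $\bar S=e^{-at}$. With $q=-\dot d$, system (5) gives

$$-\dot w=r\bar Sw+(a-\kappa)q,\qquad-\dot q=r\bar Sw-\kappa q,\qquad(w,q)(T)=(b-c,-c).$$

In backward time this is a cooperative linear system. The closed quadrants $Q_+=\{w,q\ge0\}$ and $Q_-=-Q_+$ are invariant, and the solution never reaches the origin. The sets $A_\pm=\{r\ge0:(w,q)(0)\in Q_\pm\}$ are therefore closed and disjoint.

For $r=0$, $q$ stays negative, so $0\notin A_+$. As $r\to\infty$, the system in the variable $s=r(T-t)$ tends to $w_s=q_s=e^{-aT}w$, whose solution enters the interior of $Q_+$. Hence $A_+$ is nonempty.

Since $[0,\infty)$ is connected, some $r$ lies in neither set. For that $r$, the solution remains in $\{w>0>q\}$. ∎

Fix this $r$, and write $d_R,\phi_R,w_R$ for the solution. Choose $L$ such that $L\phi_R(t)\ge ac(T-t)$ and $L\int_0^T\phi_R>cT$. Define

$$-\dot d_G=L\phi_R-c+\kappa d_G^-,\quad d_G(T)=0,\qquad w_G=b-c+L\phi_R-(a-\kappa)d_G^-.$$

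Then $d_G(0)>0$ and $d_G^-\le c(T-t)$. In particular, $w_G\ge b-c>0$.

A *prize* consists of two initially susceptible classes. The *gate* has weight 1 and receives the outside exposure $y$. The *reservoir* has weight $L/\zeta$ and force $rZ_R+\zeta Z_G$, where $\zeta>0$ is small. Neither infects a class outside the prize.

Apply (6) to the reservoir with $\xi=\zeta Z_G$. Its payoff is

$$C+L\int\phi_RZ_G-\frac L\zeta\,\mathrm{Loss}. \tag{11}$$

By Lemma 5, Loss is a sum of nonnegative terms. It is $O(\zeta^2)$ under the passive policy, since then $x=O(\zeta)$.

Now apply Lemma 1 to the gate with $\gamma=L\phi_R-c$ and $\bar v=\mathbf 1\{d_G<0\}$. This gives

$$\int\big(bI_G+(L\phi_R-c)Z_G\big)\le C-\int w_Ge^{-at-y},$$

with equality under the policy $\bar v$. After scaling both weights by $\mu/w_G(0)$, a prize of *size* $\mu$ has optimal payoff

$$C-\mu\int_0^T\omega_+(t)e^{-y(t)}dt+O(\mu\zeta), \tag{12}$$

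uniformly in $y$. Here $\omega_+=w_Ge^{-at}/w_G(0)$ is Lipschitz and $\omega_+(0)=1$.

Traps and prizes affect nothing outside themselves, so their controls can be optimized separately. From now on, $K$ is large and $\zeta=K^{-2}$.

### C. The reduction

We use the following result [17]. For some $\gamma_0>0$, it is NP-hard to approximate the independence number $\alpha(H)$ of a cubic graph $H=(V,E_H)$ within $\gamma_0|V|$.

Given $H$, create the following classes.

- One *source*, of weight $1/K$, with $S(0)=Z(0)=1/2$ and no incoming force. Put $Y=2K\int_0^tZ_{\rm source}$.
- For each vertex $i$, an initially susceptible *carrier* of weight $1/K$ with no incoming force. Put $X_i=K^4\int_0^tZ_i$.
- For each vertex $i$, a trap of size $K$ with exposure $Y+X_i$.
- For each edge $ij$, a prize of size $K$ with exposure $Y+X_i+X_j$.

Under every policy, $|Y-Kt|\le aKt^2$ and $Y\ge e^{-\kappa T}Kt$. Therefore

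$$\int_0^TK\,\big|\omega_\pm e^{-Y}-e^{-Kt}\big|\,dt=O(1/K).$$

Put $s_i=e^{-X_i}$. With the traps and prizes optimized, (10) and (12) give

$$J=C_K|V|+\int_0^TKe^{-Kt}\Big(\sum_is_i-\sum_{ij\in E_H}s_is_j\Big)dt+O(|V|/K),$$

where $C_K$ does not depend on $H$.

The expression in parentheses is multilinear on $[0,1]^V$. At the indicator of a set, it equals the size of the set minus the number of edges inside it. It is therefore at most $\alpha(H)$.

Conversely, take a maximum independent set. Use $u_i=0$ on its carriers, and $u_i=1$, $h_i=0$ on the others. Then $s_i=1$ on the set. Off the set, $Z_i=1-e^{-at}$, which gives $\int Ks_i\,dt=O(1/K)$. Hence

$$J^*=C_K|V|+\alpha(H)+O(|V|/K).$$

Fix $K$ so that the error is below $\gamma_0|V|/3$. The row sums are then bounded by a constant, and the total weight is $O(|V|)$. All rates and weights come from a finite list independent of $H$. They, and $C_K$, can be replaced by fixed rationals at an additional error below $\gamma_0|V|/3$.

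After normalization, an approximation to $J^*$ within a small enough constant $\epsilon_0$ determines $\alpha(H)$ within $\gamma_0|V|$. ∎

## Appendix C: Proof of Theorem 3

### A. Necessary conditions

Pontryagin's Maximum Principle [15] applies in normal form, because the terminal state is free. Each class has costates that vanish at $T$ and satisfy

$$-\dot\lambda_P=\partial f,\qquad-\dot\lambda_Z=\partial f-\partial g+\theta-\kappa hd,\qquad-\dot\lambda_S=(au+\eta)z+avp.$$

Here $z=\lambda_Z-\lambda_S$, $p=\lambda_P-\lambda_S$, $d=z-p$, $\phi=Sz$ and $\theta_i=\sum_jB_{ji}\phi_j$. Almost everywhere, $(u,v)$ maximizes $uz+vp$, and $h$ minimizes $\kappa Zhd$. Where $Z>0$, it follows that

$$-\dot d=\theta-\partial g+\kappa d^-,\qquad-\dot\phi=S\big(\partial f-\partial g+\theta+avd+\kappa d^-\big). \tag{13}$$

### B. A criterion for chattering

**Lemma 6.** *For every $A\ge1$ there is $\epsilon_1>0$ with the following property. Let $D,\Psi,E,E'$ be Lipschitz on $[0,1]$, and suppose that almost everywhere*

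$$D'=\Psi+kD,\qquad\Psi'=-qE,\qquad DE''\ge|D|/A,$$

*with $|D|,|k|,|E''|\le A$ and $q\ge1/A$. If $\|E\|_{L^2}\le\epsilon_1$ and $E(0)\ne0$, then $D$ takes both signs in every left neighborhood of some $\tau_*\in(0,1)$.*

*Proof.* Implied constants depend only on $A$. Let $U$ be an interval of length at least $1/2$, and suppose that $\int_UE^2\le\rho\le1$. On subintervals of length $l$, use the standard inequality

$$l^{-1}\|E\|_\infty+\|E'\|_\infty=O\big(l^{-3/2}\|E\|_2+l\|E''\|_\infty\big).$$

Taking $l=\rho^{1/5}/2$ gives

$$\|E\|_{C^1(U)}=O(\rho^{1/5}). \tag{14}$$

Put $W=DE'-\Psi E$. For small $\epsilon_1$, (14) makes $E'$ small, so

$$W'=kDE'+DE''+qE^2\ge\frac{|D|+E^2}{2A}. \tag{15}$$

*Step 1: $D$ and $E$ vanish on $[\frac14,\frac34]$.* Let

$$U_j=\big[\tfrac14-2^{-j-2},\tfrac34+2^{-j-2}\big],\qquad\mathcal E_j=\int_{U_j}(|D|+E^2).$$

Choose a smooth cutoff $\chi\ge0$, supported in $U_j$ and equal to one on $U_{j+1}$, with $|\chi'|+|\chi''|=O(4^j)$. Integration by parts, using $\Psi=D'-kD$, gives

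$$\int\chi W'=-\int D\,(2\chi'E'+\chi''E+k\chi'E).$$

Together with (14) and (15), this yields

$$\mathcal E_{j+1}\le A_14^j\min(\mathcal E_j,\epsilon_1^2)^{1/5}\,\mathcal E_j,$$

where $A_1$ depends only on $A$. Since $\mathcal E_0\le A+1$, a small $\epsilon_1$ ensures $4A_1\mathcal E_1^{1/5}\le4^{-5}$. Induction then gives $\mathcal E_j\le4^{-5(j-1)}\mathcal E_1\to0$.

*Step 2: the approach to zero oscillates.* Let $\tau_*$ be the least point such that $D=E=0$ on $[\tau_*,\frac34]$. It is positive because $E(0)\ne0$. At $\tau_*$ we have $D=\Psi=E=E'=0$. By (15) and minimality, $W<0$ on $[0,\tau_*)$.

Suppose that $D\ge0$ on a left neighborhood of $\tau_*$. At an interior zero, $D$ is differentiable with derivative $\Psi$. Such a zero is a minimum, so $\Psi=0$ and hence $W=0$ there, which is impossible. Thus $D>0$ on the neighborhood, and so $E''>0$.

Integrating backward from $\tau_*$ gives successively $E>0$, $\Psi>0$ and $D<0$, a contradiction. The case $D\le0$ follows by changing the signs of $D,\Psi,E$. ∎

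### C. The two-region example

Put $X=10\int_0^tZ_1$. By Lemma 2, every optimal policy is passive in class 2. Hence $S_2=e^{-\delta-t-X}$ and

$$J=C+\int_0^1\Big[(2-t)S_2-\tfrac32S_2^{4/3}-mZ_1\Big]dt.$$

The first two terms are maximized at $S_2=(1-t/2)^3$. Define

$$X^*=-t-3\log(1-t/2),\qquad E=X-X^*+\delta,$$

so that $S_2=(1-t/2)^3e^{-E}$. Since $E$ is uniformly bounded, these two terms fall short of their maximum by an amount comparable to $E^2$.

The functions $X$ and $X^*$ have the same value and derivative at zero. Also,

$$\ddot X=10u_1S_1,\qquad10S_1\ge9.5/e>3.4,\qquad\ddot X^*=\frac3{(2-t)^2}\in\big[\tfrac34,3\big].$$

Thus $X=X^*$ is attainable. Comparison with it shows that every optimum has $\int E^2=O(\delta^2+m)$.

In class 1 we have $\lambda_P=0$ and $-\dot\lambda_S=\max(0,z,p)\ge0$, so $p\le0$. With $D=z$, it follows that $u_1=1$ where $D>0$ and $u_1=0$ where $D<0$. Therefore $D\ddot E\ge0.4|D|$.

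With $\Psi=m-10\phi_2$, the costate equations give

$$\dot D=\Psi+D^+,\qquad\dot\Psi=10(2-t)S_2\big(e^{-E/3}-1\big)=-qE,$$

where $q$ is bounded below by a positive constant. All bounds are uniform for $m,\delta\le1$, and $E(0)=\delta\neq0$. Lemma 6 applies when $m$ and $\delta$ are small. ∎

## Appendix D: Proof of Chattering in Theorem 2(b)

We use the profiles and components of Appendix B. The proof has four steps: construct a network, locate its optimal trajectories, estimate its costates, and apply Lemma 6.

### A. The network

Fix a small $\delta>0$ and then let $K\to\infty$. The five classes are as follows.

- A *pacer* of weight 1, with $S(0)=Z(0)=1/2$ and self-infection rate $K$. Put $Y=K\int_0^tZ_{\rm pacer}$.
- A *carrier* of weight $\sqrt K$, with no incoming force, $Z(0)=a/(2K)$ and $P(0)=0$. Put $X=(K^2/a)\int_0^tZ_{\rm carrier}$.
- A prize (two classes) of size $K/2$, with exposure $2X$.
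- A trap of size $Ke^{-\delta}$, with exposure $X+Y$.

All five have $Z>0$ on $(0,T]$. Primes denote derivatives in $\tau=Kt$, and $u,v,h$ denote the carrier's controls. Let $Y_0(\tau)=\log\frac{1+e^\tau}2$.

On bounded $\tau$-intervals, uniformly over policies,

$$X(0)=0,\quad X'(0)=\tfrac12,\quad X''=u+o(1),\qquad Y^{(j)}=Y_0^{(j)}+o(1)\quad(j=0,1,2). \tag{16}$$

Indeed, the carrier has $S=1-O(1/K)$ there, and the pacer solves the logistic equation up to $O(1/K)$. On the whole horizon, $X,Y,Y_0\ge c_1\tau$ with $c_1=e^{-\kappa T}/2$.

### B. Optimal trajectories stay near $Y_0$

Let $J_A$ and $\sqrt KJ_C$ be the payoffs of the pacer and carrier. Optimize the trap and prize, insert (10) and (12), and complete the square. The exponential decay controls the tails, so uniformly over policies

$$J=C+J_A+\sqrt KJ_C-\frac12\int_0^{KT}\big(e^{-X}-e^{-Y_0-\delta}\big)^2d\tau+o(1).$$

Compare an optimal policy with one that keeps the pacer's controls and gives the carrier $u=Y_0''$, $v=1-u$, $h=1$. For this competitor, $X\to Y_0$ locally uniformly, so the integral is $O(\delta^2)+o(1)$.

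The competitor also has $\int u\,dt=O(1/K)$. By Lemma 1 with $\bar v=1$, its $J_C$ is within $O(1/K)$ of the passive value, which is the maximum by Lemma 2. Every optimal policy therefore satisfies

$$\|X-Y_0\|_{L^2(0,1)}=O(\delta)+o(1). \tag{17}$$

### C. Costates of the trap and prize

Fix an optimal policy. By Lemma 2, the trap is passive. Equation (13) then gives

$$\dot\phi_{\rm trap}=K\omega_-e^{-X-Y-\delta}. \tag{18}$$

We claim that

$$-\dot\phi_{\rm gate}=\tfrac K2\,\tilde\omega\,e^{-2X}, \tag{19}$$

where $\tilde\omega\to\omega_+$ uniformly, and the first two $t$-derivatives of $\tilde\omega$ are bounded on a fixed neighborhood of zero.

To prove this, divide each class's costates by its weight. The reservoir's controls are optimal given $Z_G$, so Loss $=O(\zeta^2)$ in (11). Two terms of that loss are

$$\int w_Re^{-at}\ell(x)\qquad\text{and}\qquad\int|d_R|\,aS_R(1-v_R).$$

Since $x$ is uniformly Lipschitz, $S_R\to e^{-at}$ uniformly. Likewise $v_R\to1$ in $L^1$.

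By (13) and Gronwall's inequality, the reservoir's costates $(\tilde d,\tilde\phi)$ converge uniformly to $(d_R,\phi_R)$. On $[0,T/2]$ we therefore have $\tilde d<0<\tilde\phi$ for large $K$. This forces $v_R=1$ there, and (13) shows that the derivative of $\tilde\phi$ is uniformly Lipschitz on that interval.

For the gate, $\theta=L\tilde\phi$, so its costate $d$ converges uniformly to $d_G$. The factor multiplying $S$ in (13) is at least

$$\tilde w=b-c+L\tilde\phi-(a-\kappa)d^-,$$

and $\tilde w$ converges uniformly to $w_G>0$. Hence the gate has $z>0$ on $[0,T)$.

The maximum condition now gives $u_G+v_G=1$ and $v_Gd=-d^-$. Thus the factor equals $\tilde w$, and $S_G=e^{-at-2X}$. Near zero we have $d>0$, so $\tilde w=b-c+L\tilde\phi$ there. This proves (19) with $\tilde\omega=\tilde we^{-at}/w_G(0)$.

### D. The carrier's switching function

Return to the weighted costates, and let $d,p,\theta$ be those of the carrier. By (18) and (19),

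$$\theta=\frac{K^2}a\int_\tau^{KT}\big(\tilde\omega e^{-2X}-\omega_-e^{-X-Y-\delta}\big)d\tau'=O\big(K^2e^{-2c_1\tau}\big).$$

Since $-\dot d=\theta-\sqrt Kc+\kappa d^-$, it follows that $|d|=O(K)$ and $d^+=O(Ke^{-2c_1\tau})$. In particular, $\int d^+dt=O(1)$.

Next,

$$-\dot p=\sqrt Kb-a\max(0,p,p+d)\ge\sqrt Kb-ap^+-ad^+.$$

Hence $p(t)\ge e^{-aT}\sqrt Kb(T-t)-O(1)>0$ on $[0,T/2]$ for large $K$. On this interval, the carrier has $u=1$ where $d>0$ and $v=1$ where $d<0$.

For $\tau\in[0,1]$, define

$$D=\frac{ad}K,\qquad\Psi=-\frac a{K^2}\big(\theta-\sqrt Kc\big),\qquad E=X-Y-\delta+\log\frac{\omega_-}{\tilde\omega}.$$

Then $D$ is bounded, and

$$D'=\Psi-\frac\kappa KD^-,\qquad\Psi'=\tilde\omega e^{-2X}(1-e^E)=-qE,$$

with $q$ bounded below by a positive constant.

By (16) and the regularity of $\tilde\omega$, we have $E''=u-Y_0''+o(1)$. Since $0.19\le Y_0''\le0.25$ on $[0,1]$, this gives $DE''\ge|D|/6$ for large $K$. Finally, (17) gives $\|E\|_{L^2}=O(\delta)+o(1)$, while $E(0)=-\delta+o(1)$.

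The bounds required by Lemma 6 do not depend on $\delta\le1$, on large $K$, or on the optimal policy. Choose $\delta$ small and then $K$ large. The lemma shows that, under every optimal policy, the carrier switches infinitely often between creating zombies and creating passives as $t\uparrow\tau_*/K$. Normalizing the weights does not change the optimal policies, so this completes the proof of Theorem 2. ∎
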